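# On the Risk of Every Collaboration Algorithm: A Dimension-Free Gaussian Reduction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Analyses of shared representation learning usually compute the risks of a few chosen algorithms. This paper treats all algorithms at once. For k classification tasks with n samples each, we compare the achievable expected population risks with those of a Gaussian model, in which each device observes its dependence matrix in additive noise. With Poisson sample sizes, we find the exact noise levels at which every algorithm of one model is matched by an algorithm of the other, at every device and for every configuration of tasks. With fixed sample sizes, every Gaussian algorithm is matched in total risk within a factor 1+ε once n is of order ε⁻² log(1/ε). These results do not depend on the number of tasks or the size of the data space, and they need no low-rank, sparsity or smoothness assumption. They hold where the two models are far apart in Le Cam distance. As consequences, we characterize the best possible collaboration among weakly dependent tasks and find the sharp number of tasks at which a shared feature becomes useful. For continuous data, we give the matching algorithm explicitly.**

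## I. Introduction

A device with few samples can profit from other devices through a common model, a common representation, clusters, or any other structure among the tasks. The basic question is how much can be gained, and at what sample size.

Tong, Xu and Huang [1] posed this question in terms of the canonical dependence matrix (CDM) of each task. They computed the expected population risk (EPR) of four algorithms when the number of tasks is large: personalized models, a global model, a shared representation, and a linear collaboration of classifiers. Their analysis leaves open what arbitrary algorithms can achieve, and what happens when there are too few tasks to learn the representation exactly.

The local approximation in [1, Appendix D] suggests treating each empirical CDM as the true CDM plus Gaussian noise. Much is known about that Gaussian model. However, collaboration matters most when a device has far fewer samples than there are data symbols. Its data then occupy a few cells of a large table, and no normal approximation is available.

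We show that the Gaussian model nevertheless governs the achievable risks. The contributions are as follows.

1) For Poisson sample sizes, we give necessary and sufficient conditions for either model to match every algorithm of the other, with no error term (Theorem 3.1).
2) For the fixed sample sizes of [1], we prove comparisons in both directions that are uniform in the number of tasks and the size of the data space (Theorem 3.2). For balanced binary labels, n real samples are essentially at least as useful as Gaussian noise of variance 1/n, whatever the tasks are.
3) We derive limits of collaboration for arbitrary structural assumptions, for infinitely many tasks, and for a number of tasks proportional to the data space (Corollaries 3.3–3.5).
4) For general sample spaces, we construct the matching algorithm from a second moment bound, and show that a covariance bound is not enough (Theorem 4.1 and Proposition 4.2).

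The results concern quadratic loss, which is the loss in [1]. We do not claim that the matching algorithms run in polynomial time.

### A. Related Works

Rates for shared linear representations are studied in [2], [3], [4]. Shrinkage and averaging under non-Gaussian noise are studied in [5], [6], [7]. These works treat particular estimators or structures.

Le Cam equivalence transfers all procedures to a Gaussian model [8], [9]. It needs smoothness [10], or many more samples than cells [11]. Channel universality gives Gaussian limits for low-rank models with particular priors [12], [13]. Kunisky [14] compares low-degree likelihood ratios across exponential families. Our comparisons are finite-sample and apply to the whole risk function of an arbitrary estimator.

The closest idea is the less noisy order of channels, which has a χ² characterization [15] and tensorizes [16]. The replacement step in our proofs is a quadratic-loss form of that tensorization. We also use the classical passage from Bayes risks to risk functions [17], a link between information and estimation error in the spirit of [18], and the Gaussian and Poisson chaos expansions [19]. To our knowledge, the resulting comparison theorems, including the passage to fixed sample sizes uniformly in k, are new.

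## II. Problem Formulation

### A. Notations

Let $\mathcal X$ and $\mathcal Y$ be finite until Section IV. As in [1], all tasks have the same known positive marginals $P_X$ and $P_Y$. For a task $P$, define its density ratio and its CDM by

$$r_P(x,y)=\frac{P(x,y)}{P_X(x)P_Y(y)},\qquad [\mathbf B(P)](y,x)=\frac{P(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$

Matrices are treated as vectors, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.

Let $\mathcal T$ be a convex set containing at least two tasks, for example the set of all tasks. A *configuration* is an element $\mathbf P=(P^{(1)},\dots,P^{(k)})$ of $\mathcal T^k$, and $\mathbf B_i=\mathbf B(P^{(i)})$. Our comparisons hold at each configuration, so they also apply to nonconvex subsets of $\mathcal T^k$, such as the configurations with a shared representation.

Let $\mathcal V$ be the span of the differences of CDMs in $\mathcal T$, and let $\rho=\sup_{P\in\mathcal T}\|\mathbf B(P)\|^2$. The Fisher information of one sample in direction $\mathbf V\in\mathcal V$ is

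$$J_P(\mathbf V)=\sum_{x,y}\frac{\mathbf V(y,x)^2}{r_P(x,y)},$$

with $0/0=0$. Taking extrema over $P\in\mathcal T$ and unit $\mathbf V\in\mathcal V$, define

$$\frac1{v_+}=\inf J_P(\mathbf V),\qquad \frac1{v_-}=\sup J_P(\mathbf V),\qquad v=\max\Big\{1,\ \sup\sum_{x,y}r_P(x,y)\mathbf V(y,x)^2\Big\}. \tag{1}$$

The Cauchy–Schwarz inequality gives $v_-\le v_+\le v$. Three cases are useful.

- For uniform labels, $v\le|\mathcal Y|$.
- For uniform binary labels, $v=1$. Indeed, the two entries in each column of $\mathbf V$ are opposite, and the two ratios sum to 2.
- For *weakly dependent* tasks, meaning $|r_P-1|\le\beta$ throughout $\mathcal T$, we have $1-\beta\le v_-\le v\le1+\beta$ and $\rho\le\beta^2$.

### B. Observation models and algorithms

We consider three models, with independent devices in each.

**Fixed Model** $\mathsf F(n)$: Device $i$ has $n$ i.i.d. samples from $P^{(i)}$. This is the model of [1].

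**Poisson Model** $\mathsf P(n)$: The number of samples at each device is Poisson with mean $n$.

**Gaussian Model** $\mathsf G(\sigma^2)$: Device $i$ observes $\mathbf B_i+\sigma\mathbf W_i$, where $\mathbf W_i$ has independent standard normal entries.

An *algorithm* is any measurable map from the data of all devices to estimates $\hat{\mathbf B}_1,\dots,\hat{\mathbf B}_k$. Its EPRs are

$$R_i(\mathbf P)=\mathbb E\|\hat{\mathbf B}_i-\mathbf B_i\|^2,\qquad R(\mathbf P)=\sum_{i=1}^kR_i(\mathbf P).$$

*Definition 2.1:* We write $\mathsf E\succeq\mathsf E'$ if, for every bounded target $\psi:\mathcal T^k\to\mathbb R^p$ and every estimator $T'$ in model $\mathsf E'$, there is an estimator $T$ in model $\mathsf E$ with

$$\mathbb E_{\mathbf P}\|T-\psi(\mathbf P)\|^2\le\mathbb E_{\mathbf P}\|T'-\psi(\mathbf P)\|^2\quad\text{for all }\mathbf P\in\mathcal T^k.$$

Taking $\psi=\mathbf B_i$ for each $i$ shows that every algorithm in $\mathsf E'$ is then matched at all devices simultaneously.

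## III. EPR Analyses: The Discrete Case

### A. Comparisons for arbitrary algorithms

All proofs are in the Appendix.

*1) Poisson sample sizes:* In this model, a local quantity decides the comparison of all algorithms.

**Theorem 3.1 (Exact Comparison):** For every $k\ge1$, $n>0$ and $\sigma>0$,

$$\mathsf P(n)\succeq\mathsf G(\sigma^2)\iff\sigma^2\ge\frac{v_+}{n},\qquad\qquad \mathsf G(\sigma^2)\succeq\mathsf P(n)\iff\sigma^2\le\frac{v_-}{n}.$$

Both conditions are necessary even if only the target $\mathbf B_1$ is considered.

Thus every Gaussian oracle inequality for quadratic risk at noise level $v_+/n$ holds for sampled data with the same constants. Every Gaussian lower bound on a subset of $\mathcal T^k$ at noise level $v_-/n$ holds as well.

*2) Fixed sample sizes:* The usual conversion draws Poisson counts with mean slightly below $n$ and requires that none exceeds $n$. This fails when $k\to\infty$ with $n$ fixed. The excess samples also carry new information, because they reveal moments of the task population of order greater than $n$. The next theorem shows that this has little effect on the total EPR.

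**Theorem 3.2 (Comparison with Fixed Sample Sizes):**

(a) Let $0<\varepsilon\le1$ and $n\ge1000\,\varepsilon^{-2}\log(12v/\varepsilon)$. For every $k$ and every algorithm in $\mathsf G((1+\varepsilon)v/n)$ with total EPR $R_{\mathsf G}$, there is an algorithm in $\mathsf F(n)$ with

$$R(\mathbf P)\le(1+\varepsilon)R_{\mathsf G}(\mathbf P)\quad\text{for all }\mathbf P\in\mathcal T^k. \tag{2}$$

(b) If $\rho<v_-$, then $\mathsf G((v_--\rho)/n)\succeq\mathsf F(n)$ for all $k$ and $n$.

(c) For $k=1$ and every $n$, each algorithm in $\mathsf G((v_++5\rho)/n)$ is matched by an algorithm in $\mathsf F(n)$ whose EPR is nowhere larger.

Inequality (2) has no additive term. It therefore remains informative when the EPR per device tends to zero with $k$, as it does for identical tasks.

**TABLE I. Summary of the comparisons**

| Sample size | Task number | Matching direction | Noise variance | Loss in EPR |
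|---|---|---|---|---|
| Poisson, any $n$ | Any | Samples match Gaussian | $v_+/n$ (optimal) | None |
| Poisson, any $n$ | Any | Gaussian matches samples | $v_-/n$ (optimal) | None |
| Fixed, as in (a) | Any | Samples match Gaussian | $(1+\varepsilon)v/n$ | Factor $1+\varepsilon$ in total |
| Fixed, any $n$ | Any | Gaussian matches samples | $(v_--\rho)/n$ | None |
| Fixed, any $n$ | One | Samples match Gaussian | $(v_++5\rho)/n$ | None |

These statements do not follow from closeness of the experiments. Take $k=1$, labels $\pm1$ and uniform $P_X$. Group the symbols into pairs, and let $\mathbb E[Y|X=x]=\pm\beta$, with signs opposite within a pair and independent across pairs. One real sample names a symbol and guesses its sign correctly with probability $(1+\beta)/2$. In $\mathsf G(\sigma^2)$ with $\sigma$ fixed, all the log-likelihood ratios of the signs are $O(\sqrt{\log|\mathcal X|/|\mathcal X|})$ with high probability. No rule then does better than $1/2+o(1)$ as $|\mathcal X|\to\infty$.

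### B. Limits of collaboration

A structural assumption on the tasks is a subset $\mathcal C\subseteq\mathcal T^k$. Let $M_n(\mathcal C)$ and $M_{\mathsf G}(\mathcal C;\sigma^2)$ be the minimax total EPRs over $\mathcal C$ in $\mathsf F(n)$ and $\mathsf G(\sigma^2)$. Theorem 3.2 immediately gives the following.

**Corollary 3.3 (Arbitrary Structure):** Suppose that the tasks are weakly dependent with $\beta\le1/2$, and that $n$ is as in Theorem 3.2(a). For every $\mathcal C$,

$$M_{\mathsf G}\Big(\mathcal C;\frac{1-\beta-\beta^2}{n}\Big)\le M_n(\mathcal C)\le(1+\varepsilon)\,M_{\mathsf G}\Big(\mathcal C;\frac{(1+\varepsilon)(1+\beta)}{n}\Big).$$

The same bounds hold for the Bayes risk under any prior on $\mathcal T^k$.

The two noise levels differ by a factor $1+O(\beta+\varepsilon)$, whether $\mathcal C$ describes linear features, clusters or a neural network.

Next consider the asymptotic regime of [1], with tasks drawn independently from an unknown population $\pi$ on $\mathcal T$. Let $\mathrm{mmse}(\pi;\sigma^2)$ be the Bayes risk of one device in $\mathsf G(\sigma^2)$.

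**Corollary 3.4 (Asymptotic Regime):** Let $n\ge2$. There is a sequence of algorithms in $\mathsf F(n)$, not depending on $\pi$, such that for every $\pi$,

$$\lim_{k\to\infty}\frac{\mathbb ER}{k}\le\mathrm{mmse}\Big(\pi;\frac{v_++5\rho}{n-1}\Big).$$

If $\rho<v_-$, every algorithm satisfies $\mathbb ER/k\ge\mathrm{mmse}(\pi;(v_--\rho)/n)$ for every $k$.

Finally, we ask how many tasks make a shared feature useful. Let the labels be uniform on $\{\pm1\}$, and suppose that

$$\mathbb E_{P^{(i)}}[Y|X=x]=g_if(x),\qquad\mathbb Ef(X)^2=1,\qquad\frac1k\sum_ig_i^2=\lambda. \tag{3}$$

Here $\lambda\in(0,1]$ is known, while $f$ and the $g_i$ are not. The zero estimate has EPR $\lambda$ per device.

**Corollary 3.5 (Transition in the Task Number):** In $\mathsf P(n)$, fix $n$ and $\lambda$, and let $k,|\mathcal X|\to\infty$ with $k/|\mathcal X|\to\gamma\in(0,\infty)$. Put $s=n\lambda$.

(a) If $\gamma s^2>1$, then for arbitrary $P_X$ there are algorithms such that, uniformly over (3),

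$$\frac Rk\le\lambda(1-c)+o(1),\qquad c=\frac{(\gamma s^2-1)^2}{\gamma s^2(1+s)(1+\gamma s)}. \tag{4}$$

(b) If $\gamma s^2<1$, $P_X$ is uniform and $|\mathcal X|$ is even, then every algorithm has worst-case $R/k\ge\lambda-o(1)$ over (3).

The transition is therefore at $k^*=|\mathcal X|/(n\lambda)^2$, even when each symbol is seen a bounded number of times on average in the whole federation. As $\gamma\to\infty$, the bound (4) becomes $\lambda/(1+n\lambda)$, the EPR of the best linear shrinkage with a known feature. Related sparse thresholds have been reached efficiently by spectral methods under incoherence assumptions [20]. Here the upper bound follows from the Gaussian case and needs no condition on $f$ or $P_X$.

## IV. EPR Analyses: The Continuous Case

Since Section III does not depend on $|\mathcal X|$, it applies to arbitrarily fine quantizations of a continuous data space. With Poisson sample sizes we can also dispense with quantization and common marginals, and write down the matching algorithm.

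Let device $i$ observe a Poisson($n$) number of i.i.d. vectors $\xi\in\mathbb R^d$ with mean $\theta_i$. Their distribution is arbitrary, subject only to

$$\mathbb E[\xi\xi^{\mathrm T}]\preceq v\mathbf I. \tag{5}$$

Write $\theta=(\theta_1,\dots,\theta_k)$, and regard each sample as a vector in $\mathbb R^{kd}$ supported on the block of its device.

**Theorem 4.1 (Explicit Transfer):** Let $T:\mathbb R^{kd}\to\mathbb R^p$ be a polynomial or a bounded measurable function. Put $\sigma^2=v/n$ and $h(\theta)=\mathbb E\,T(\theta+\sigma W)$, with $W$ standard normal. Define

$$\tilde T=\sum_{A}n^{-|A|}\,\nabla^{|A|}h(0)\big[\xi_a:a\in A\big], \tag{6}$$

where $A$ runs over all subsets of the observed samples. Then $\mathbb E\tilde T=h(\theta)$, and for every $\psi\in\mathbb R^p$,

$$\mathbb E\|\tilde T-\psi\|^2\le\mathbb E\|T(\theta+\sigma W)-\psi\|^2. \tag{7}$$

So $\tilde T$ has the same bias as the Gaussian algorithm and no larger variance. A polynomial of degree $L$ becomes a statistic involving at most $L$ samples at a time.

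For example, take labels $\pm1$, features with $\mathbb E[\boldsymbol f\boldsymbol f^{\mathrm T}]=\mathbf I_d$, and $\xi=Y\boldsymbol f(X)$. Then $v=1$, the vector $\theta_i$ is the best linear classifier in squared error, and the local estimate $\sum\xi/n$ has risk $d/n$. Let $T$ be the James–Stein rule [21] toward a point $\mu$ computed from the other devices, projected onto the unit ball. For $d\ge3$ and given $\mu$, the risk of (6) is at most

$$\frac dn-\frac{(d-2)^2}{n^2\|\theta_i-\mu\|^2+nd}.$$

This is a finite-sample counterpart of the collaboration gain in [1, Theorem 3.7].

Condition (5) bounds the uncentered second moment, which the CDM normalization supplies. It cannot be weakened to a covariance bound.

**Proposition 4.2:** For every integer $n\ge1$ and $\eta>0$, there are a dimension $d$ and a finite family of distributions on $\mathbb R^d$, each with covariance at most $\mathbf I$, with the following properties.

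(a) Every estimator of the mean from $n$ samples has worst-case risk at least $d/(8n)$. With Poisson($n/2$) samples, the bound is $d/(16n)$.

(b) From one observation $\theta+W$, the mean can be estimated with worst-case risk at most $\eta$.

## V. Conclusion

Under the EPR criterion, the algorithms for sampled tasks are bracketed by the algorithms for two Gaussian models. With Poisson sample sizes, the best noise levels are exactly the extremes of the inverse Fisher information. With fixed sample sizes, a comparison persists uniformly in the number of tasks and the size of the data space. For weakly dependent tasks the two Gaussian models nearly coincide, so the question of when collaboration helps reduces to Gaussian denoising. Whether the transfer can preserve polynomial running time remains open.

## Appendix

### A. Two lemmas

**Lemma A.1:** Consider one of the three models, a bounded target $\psi$, and a function $\bar R:\mathcal T^k\to[0,\infty]$. Suppose that, for every finitely supported prior $\pi$, the Bayes risk is at most $\int\bar R\,d\pi$. Then some estimator has risk at most $\bar R$ everywhere.

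*Proof:* The model is dominated by a probability measure $\mu$. Let $K$ be the set of estimators with values in a closed ball containing the range of $\psi$. It is convex and weakly compact in $L^2(\mu)$, and it contains all posterior means. The risk at each configuration is convex and norm-continuous on $K$, hence weakly lower semicontinuous.

For any finite set of configurations with $\bar R<\infty$, the minimax theorem gives an element of $K$ with risk at most $\bar R$ on that set. The finite intersection property completes the proof. ∎

Fix a finitely supported prior. The *gain* of an observation $O$ is $\mathbb E\|\mathbb E[\psi|O]-\mathbb E\psi\|^2$, the amount by which it lowers the Bayes risk.

**Lemma A.2:** Let $C=\mathrm{Cov}(\psi,\mathbf B_i)$. Let $\Delta_1$ be the gain of one sample from device $i$, and let $\Delta_{\mathsf G}(s)$ be the gain of $\mathbf B_i+s^{-1/2}\mathbf W$. Then

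$$\frac{\|C\|^2}{v_+}\le\Delta_1\le\frac{\|C\|^2}{v_-},\qquad\Delta_{\mathsf G}(s)\ge\frac{\|C\|^2}{\rho+1/s}, \tag{8}$$

where the upper bound is omitted if $v_-=0$. As $s\to0$, we have $\Delta_{\mathsf G}(s)=s\|C\|^2+O(s^2)$, with a constant depending only on $\rho$ and $\sup\|\psi\|$. If $\psi=\mathbf B_i$, then

$$\Delta_{\mathsf G}(s)\le se^{5\rho s}\|C\|^2. \tag{9}$$

*Proof:* Let $\bar P=\mathbb EP^{(i)}$, which lies in $\mathcal T$ by convexity. For a sample $z=(x,y)$ with $\bar P(z)>0$, Bayes' rule gives

$$\mathbb E[\psi|z]-\mathbb E\psi=\frac{\sqrt{P_X(x)P_Y(y)}}{\bar P(z)}\,C_{\cdot,z}.$$

Hence $\Delta_1=\sum_jJ_{\bar P}(C_{j,\cdot})$. Each row of $C$ lies in $\mathcal V$, so (1) gives the bounds on $\Delta_1$.

Write $b=\mathbf B_i-\mathbb E\mathbf B_i$ and $\phi=\psi-\mathbb E\psi$, so that $\mathbb E\|b\|^2\le\rho$. The centered Gaussian observation $G=b+s^{-1/2}\mathbf W$ has covariance at most $(\rho+1/s)\mathbf I$. The linear estimate $CG/(\rho+1/s)$ of $\phi$ gives the last bound in (8).

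For the upper bounds, let $L_b=\exp(s\langle b,G\rangle-s\|b\|^2/2)$ be the likelihood ratio against $b=0$. Let $\mathbb E_0$ denote expectation under that null law, and $\mathbb E_\pi$ expectation over the prior. Jensen's inequality gives $\mathbb E_\pi L_b\ge e^{-s\rho/2}$. Let $(\phi',b')$ be an independent copy of $(\phi,b)$, and put $u=\langle b,b'\rangle$. Since $\mathbb E_0L_bL_{b'}=e^{su}$ and $\mathbb E\phi=0$,

$$\Delta_{\mathsf G}(s)=\mathbb E_0\frac{\|\mathbb E_\pi\phi L_b\|^2}{\mathbb E_\pi L_b}\le e^{s\rho/2}\,\mathbb E\big[\langle\phi,\phi'\rangle(e^{su}-1)\big].$$

Now $|u|\le4\rho$ and $\mathbb E[\langle\phi,\phi'\rangle u]=\|C\|^2$. Together with (8), this gives the expansion. When $\phi=b$, the inequality $u(e^{su}-1)\le su^2e^{4\rho s}$ gives (9). ∎

We use Lemma A.2 through a *replacement step*. Suppose that several observations are conditionally independent given $\mathbf P$, and one of them is exchanged for another. Given the remaining observations, the posterior is again a prior on the same finite set. The Bayes risk therefore changes by the expected difference of the two gains under this posterior.

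### B. Proof of Theorem 3.1

*Sufficiency.* Fix a finitely supported prior and an integer $L$. The Poisson data of a device are equivalent to $L$ independent batches of mean size $n/L$. Its Gaussian observation is equivalent to $L$ independent observations with $s=1/(L\sigma^2)$.

A batch has exactly one sample with probability $n/L+O(L^{-2})$, and more than one with probability $O(L^{-2})$. Uniformly over priors, the gains of a batch and of a Gaussian piece are therefore

$$\frac nL\Delta_1+O(L^{-2})\qquad\text{and}\qquad\frac{\|C\|^2}{L\sigma^2}+O(L^{-2}).$$

If $\sigma^2\ge v_+/n$, then by (8) replacing a Gaussian piece by a batch raises the Bayes risk by at most $O(L^{-2})$. After $kL$ replacements, the Poisson Bayes risk exceeds the Gaussian one by at most $O(k/L)$. Let $L\to\infty$. Then apply Lemma A.1, with $\bar R$ the risk function of the given Gaussian estimator. If $\sigma^2\le v_-/n$, make the replacements in the opposite direction.

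*Necessity.* Take $P$ in the relative interior of $\mathcal T$ and a unit $\mathbf V\in\mathcal V$. Fix the other devices, and let $\mathbf B_1=\mathbf B(P)\pm t\mathbf V$ with equal probabilities. If $p_\pm$ are the two data densities, the Bayes risk for $\mathbf B_1$ is

$$t^2\Big(1-\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\Big)=t^2\big(1-t^2I+o(t^2)\big).$$

Here $I$ is the Fisher information, which equals $nJ_P(\mathbf V)$ in $\mathsf P(n)$ and $1/\sigma^2$ in $\mathsf G(\sigma^2)$. The relation $\succeq$ orders the Bayes risks, so it orders these two numbers. At any other $P\in\mathcal T$, the value $J_P(\mathbf V)$ is a limit along a segment from the relative interior. Taking the extrema in (1) finishes the proof. ∎

### C. Proof of Theorem 3.2

*Part (b).* The Gaussian observation of a device is equivalent to $n$ independent observations of variance $v_--\rho$. By (8), each has at least the gain of one sample. Replace the $kn$ samples one at a time and apply Lemma A.1.

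*Part (c).* Let $s=1/(v_++5\rho)$. Then $se^{5\rho s}\le s/(1-5\rho s)=1/v_+$, so (8) and (9) give $\Delta_{\mathsf G}(s)\le\Delta_1$. Replace $n$ Gaussian observations by samples and apply Lemma A.1.

*Part (a).* Fix a finitely supported prior. For data $\mathcal O$, write

$$e_i(\mathcal O)=\mathbb E\|\mathbf B_i-\mathbb E[\mathbf B_i|\mathcal O]\|^2,\qquad e(\mathcal O)=\sum_ie_i(\mathcal O).$$

These quantities do not increase when data are added.

*Step 1: Attenuated samples.* For $0<\kappa<1$, a $\kappa$-*sample* is a sample whose label is kept with probability $\kappa$ and otherwise redrawn from $P_Y$. Its law $P^\kappa$ has CDM $\kappa\mathbf B(P)$ and ratio $1-\kappa+\kappa r_P$. By (1) and Cauchy–Schwarz,

$$\frac{\|\mathbf V\|^2}{1-\kappa+\kappa v}\le J_{P^\kappa}(\mathbf V)\le\frac{\|\mathbf V\|^2}{1-\kappa}. \tag{10}$$

Taylor's formula gives $D(Q\|Q')=\int_0^1(1-t)J_{Q_t}(\mathbf B(Q)-\mathbf B(Q'))\,dt$, where $Q_t=Q'+t(Q-Q')$. Let $Z$ be a fresh $\kappa$-sample of device $i$. The information $I(\mathbf P;Z|\mathcal O)$ is the expected divergence of the law of $Z$ from its posterior mean. Hence

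$$\frac{\kappa^2e_i(\mathcal O)}{2(1-\kappa+\kappa v)}\le I(\mathbf P;Z|\mathcal O)\le\frac{\kappa^2e_i(\mathcal O)}{2(1-\kappa)}. \tag{11}$$

*Step 2: An auxiliary experiment.* Put

$$\delta=\frac\varepsilon{10},\quad\kappa=\frac\delta v,\quad m=\lceil\delta n\rceil,\quad n'=n-m,\quad\nu=(1-3\delta)n.$$

The assumption on $n$ gives $m\ge1/\delta$ and $n'-\nu\ge\delta n$.

Give device $i$ a number $N_i\sim\mathrm{Poisson}(\nu)$ of $(1-\delta)$-samples, called *main samples*, and $m$ further $\kappa$-samples, called *probes*. Define:

- $\mathcal D$: the counts $N_i$ and the first $\min(N_i,n')$ main samples of every device;
- $\mathcal S$: the remaining main samples;
- $\mathcal U$: all the probes;
- $\mathcal U_1$: the first probe of every device.

The pair $(\mathcal D,\mathcal U)$ can be simulated from $\mathsf F(n)$.

We use $x_+\le e^{\delta x}/\delta$ and $e^\delta-1-\delta\le0.6\delta^2$ to obtain

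$$\mathbb E(N_i-n')_+\le\delta^{-1}e^{-0.4\delta^2n}\le\frac{\delta^3}{2v^2}=\frac{\delta\kappa^2}2. \tag{12}$$

The second inequality holds because $0.4\delta^2n\ge4\log(12v/\varepsilon)\ge\log(2v^2/\delta^4)$.

*Step 3: One probe compensates for the excess samples.* We claim that

$$I(\mathbf P;\mathcal D,\mathcal U_1)\ge I(\mathbf P;\mathcal D,\mathcal S). \tag{13}$$

Visit the devices in turn. At device $i$, remove its excess samples and then add its first probe. Let $\tau_j$ be the value of $e_i$ given the current data of the other devices and $j$ main samples of device $i$. The sequence $\tau_j$ is nonincreasing.

By the chain rule, (11) and (12), the information removed is at most

$$\sum_{j\ge n'}\mathbb P(N_i>j)\frac{\tau_j}{2\delta}\le\mathbb E(N_i-n')_+\frac{\tau_{n'}}{2\delta}\le\frac{\kappa^2\tau_{n'}}4.$$

By (11), the information added is at least

$$\frac{\kappa^2\,\mathbb E\tau_{\min(N_i,n')}}{2(1+\delta)}\ge\frac{\kappa^2\tau_{n'}}4.$$

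This proves (13).

*Step 4: From information to EPR.* By (13),

$$\begin{aligned}I(\mathbf P;\mathcal U|\mathcal D,\mathcal U_1)&=I(\mathbf P;\mathcal D,\mathcal U)-I(\mathbf P;\mathcal D,\mathcal U_1)\\&\le I(\mathbf P;\mathcal D,\mathcal S,\mathcal U)-I(\mathbf P;\mathcal D,\mathcal S)=I(\mathbf P;\mathcal U|\mathcal D,\mathcal S).\end{aligned}$$

Expand both ends one probe at a time. On the left, each device has $m-1$ terms, each conditioned on part of $(\mathcal D,\mathcal U)$. On the right, it has $m$ terms, each conditioned on at least $(\mathcal D,\mathcal S)$. Thus (11) gives

$$\frac{(m-1)\kappa^2}{2(1+\delta)}\,e(\mathcal D,\mathcal U)\le\frac{m\kappa^2}{2(1-\delta)}\,e(\mathcal D,\mathcal S).$$

Since $m\ge1/\delta$,

$$e(\mathcal D,\mathcal U)\le\frac{1+\delta}{(1-\delta)^2}\,e(\mathcal D,\mathcal S)\le(1+\varepsilon)\,e(\mathcal D,\mathcal S). \tag{14}$$

*Step 5: Conclusion.* The data $(\mathcal D,\mathcal S)$ form the model $\mathsf P(\nu)$ for the convex class $\{P^{1-\delta}:P\in\mathcal T\}$. By (10), the constant $v_+$ of this class is at most $v$. Theorem 3.1 bounds $e(\mathcal D,\mathcal S)$ by the Bayes risk from observing $(1-\delta)\mathbf B_i+\sqrt{v/\nu}\,\mathbf W_i$ at each device. This is a Gaussian model with variance

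$$\frac{v}{(1-\delta)^2(1-3\delta)n}\le\frac{v}{(1-5\delta)n}\le\frac{(1+\varepsilon)v}n.$$

By (14), the Bayes risk in $\mathsf F(n)$ is at most the prior mean of $(1+\varepsilon)R_{\mathsf G}$. Lemma A.1, with $\psi=(\mathbf B_1,\dots,\mathbf B_k)$, gives (2). ∎

### D. Proof of Corollary 3.4

Let $Q_j$ be the law of $j$ samples from one task drawn from $\pi$. The posterior mean of a task given $n-1$ samples is

$$\mathbb E[P(z)|z^{n-1}]=\frac{Q_n(z^{n-1},z)}{Q_{n-1}(z^{n-1})}.$$

Each device replaces $Q_n$ and its marginal $Q_{n-1}$ by their empirical versions over the other devices. It outputs the CDM of the resulting law, or zero if the denominator vanishes.

The sample space is finite. By the law of large numbers and bounded convergence, the EPR per device tends to the Bayes risk with $n-1$ samples. Theorem 3.2(c), integrated over $\pi$, gives the upper bound.

When $\pi$ is known, the other devices carry no information about $P^{(i)}$. So every algorithm has $\mathbb ER_i$ at least the Bayes risk with $n$ samples. Theorem 3.2(b) with $k=1$ gives the lower bound. ∎

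### E. Proof of Corollary 3.5

Put $N=|\mathcal X|$. For binary labels, the CDMs correspond isometrically to the rows of the $k\times N$ matrix $\Theta(i,x)=g_if(x)\sqrt{P_X(x)}$. Thus $\Theta=\sqrt{k\lambda}\,uw^{\mathrm T}$ for unit vectors $u$ and $w$.

*Part (a).* We use the following result from [22]. Let $W$ be a $k\times N$ standard normal matrix, with $k/N\to\gamma$, and let $a^4>\gamma$. Then the top singular value of $a\,uw^{\mathrm T}+W/\sqrt N$ has a limit strictly above that of $W/\sqrt N$, and its singular vectors satisfy

$$\langle\hat u,u\rangle^2\to\frac{a^4-\gamma}{a^4+\gamma a^2},\qquad\langle\hat w,w\rangle^2\to\frac{a^4-\gamma}{a^4+a^2}$$

in probability. The separation of the singular value forces the product of the two overlaps to be positive.

After rescaling, $\Theta+W/\sqrt n$ has this form with $a^2\to\gamma s$. The product of the two limits is then $c$. The estimate $\sqrt{k\lambda c}\,\hat u\hat w^{\mathrm T}$ has bounded loss per device, converging to $\lambda(1-c)$. By rotation invariance, its risk does not depend on $u$ or $w$. Since $v_+\le1$, Theorem 3.1 gives (4).

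*Part (b).* Let the $g_i/\sqrt\lambda$ be independent signs, and let $f$ be a uniformly random balanced sign vector. Let $L_\Theta$ be the likelihood ratio against $\Theta=0$. Then $\mathbb E_0L_\Theta L_{\Theta'}=e^{nU}$, where $U=\langle\Theta,\Theta'\rangle$. Since $\|\Theta\|^2=k\lambda$, taking $\Theta'$ to be an independent copy gives

$$\mathbb E\|\mathbb E[\Theta|\text{data}]\|^2\le\sqrt{k\lambda}\;\mathbb E_0\|\mathbb E_\pi\Theta L_\Theta\|\le\sqrt{k\lambda}\,\big(\mathbb E[Ue^{nU}]\big)^{1/2}. \tag{15}$$

Choose $t>n$ with $t^2\lambda^2\gamma<1$. Independent signs are balanced with probability at least $(2N)^{-1/2}$. The sub-Gaussian bound for sums of signs therefore gives, for large $N$,

$$\mathbb Ee^{\pm tU}\le\mathbb E\exp\Big(\frac{t^2\lambda^2k\langle f,f'\rangle^2}{2N^2}\Big)\le\sqrt{2N}\,\Big(1-\frac{t^2\lambda^2k}N\Big)^{-1/2}.$$

So (15) is $O(k^{3/4})$, and the Bayes risk is $k\lambda-o(k)$. ∎

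### F. Proof of Theorem 4.1

It suffices to take $p=1$. The map $T\mapsto\tilde T$ is linear and fixes constants, so we may also take $\psi=0$. Let $S\preceq v\mathbf I$ be the block-diagonal matrix of the second moments of the devices.

For $T_a(y)=\exp(\langle a,y\rangle-\sigma^2\|a\|^2/2)$, we have $h_a(\theta)=e^{\langle a,\theta\rangle}$. Formula (6) gives $\tilde T_a=\prod_\xi(1+\langle a,\xi\rangle/n)$, where the product is over all samples. The Poisson generating functional and the Gaussian moment generating function give

$$\mathbb E[\tilde T_a\tilde T_b]=e^{\langle a+b,\theta\rangle+a^{\mathrm T}Sb/n},\qquad\mathbb E[(T_aT_b)(\theta+\sigma W)]=e^{\langle a+b,\theta\rangle+\sigma^2a^{\mathrm T}b}. \tag{16}$$

We may compare Taylor coefficients in $a$ and $b$, because $\prod_\xi(1+M\|\xi\|)^2$ is integrable for every $M$. The coefficients of $T_a$ are Hermite polynomials, which span all polynomials. Hence every polynomial $T$ satisfies $\mathbb E\tilde T=h(\theta)$ and

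$$\mathbb E\tilde T^2=\sum_{j\ge0}\frac{\langle\nabla^jh(\theta),S^{\otimes j}\nabla^jh(\theta)\rangle}{j!\,n^j},\qquad\mathbb E\,T(\theta+\sigma W)^2=\sum_{j\ge0}\frac{\sigma^{2j}\|\nabla^jh(\theta)\|^2}{j!}.$$

Indeed, the bilinear versions of these identities reduce to (16) on $h_a$ and $h_b$. Since $S^{\otimes j}\preceq v^j\mathbf I$ and $\sigma^2=v/n$, this proves (7) for polynomials.

For bounded $T$, choose polynomials $T_\ell\to T$ in $L^2(\mathcal N(0,2\sigma^2\mathbf I))$. Each $\mathcal N(\theta,\sigma^2\mathbf I)$ has a bounded density with respect to this measure, so convergence also holds in its $L^2$ space.

Every derivative of $h_\ell$ at zero is the integral of $T_\ell$ against a fixed polynomial under $\mathcal N(0,\sigma^2\mathbf I)$. Thus $\tilde T_\ell\to\tilde T$ for each finite sample. By the polynomial case, $(\tilde T_\ell)$ is also Cauchy in $L^2$. Passing to the limit proves both claims. ∎

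### G. Proof of Proposition 4.2

Choose $q=2^\ell$ with $2n\le q<4n$. Index the coordinates by $\mathbb F_2^m$, so that $d=2^m$. For each polynomial function $\varphi:\mathbb F_2^m\to\mathbb F_2$ of degree at most $n\ell$, put $\theta=q^{-1/2}(-1)^\varphi$.

A sample is $\xi=q\,\theta\,\mathbf 1_H$, where $H$ is the zero set of a uniformly random affine map $\mathbb F_2^m\to\mathbb F_2^\ell$. The events $\{x\in H\}$ are pairwise independent and have probability $1/q$. So $\xi$ has mean $\theta$ and covariance $(1-1/q)\mathbf I$.

*Part (a).* Draw $\varphi$ uniformly. Given $H_1,\dots,H_n$, the indicator of the unobserved coordinates is $\chi=\prod_j(1-\mathbf 1_{H_j})$, which has degree at most $n\ell$. Replacing $\varphi$ by $\varphi+\chi$ preserves the prior and the data, but negates every unobserved coordinate. These coordinates therefore have posterior mean zero. The Bayes risk is

$$\frac dq\Big(1-\frac1q\Big)^n\ge\frac d{8n}.$$

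A Poisson($n/2$) count is at most $n$ with probability at least $1/2$, which gives the second bound.

*Part (b).* There are at most $2^{(m+1)^{n\ell}}$ polynomials. By the minimum distance of Reed–Muller codes, any two differ in at least $2^{m-n\ell}$ coordinates. A union bound shows that the candidate mean nearest to $\theta+W$ has risk at most

$$\frac{4d}q\,2^{(m+1)^{n\ell}}\exp\Big(-\frac{2^{m-n\ell}}{2q}\Big).$$

This tends to zero as $m\to\infty$. ∎
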